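# Sharp growth thresholds for point convergence of an accelerated estimation sequence method

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which power growth conditions force the iterates of ASGA-1, the single-subproblem accelerated scheme of Ahookhosh, to converge. We consider convex composite problems in finite-dimensional Euclidean spaces, with a Lipschitz continuous gradient and the strong convexity parameter set to zero. The objective is assumed to grow at least like the $p$th power of the distance to the solution set. For arbitrary closed convex domains and regularizers, the iterates converge if $p\le2$. For every $p>2$ there is a problem with power cone constraints on which they accumulate on a circle. If the domain and the regularizer are polyhedral, or if there is no regularizer and some minimizer is interior, the iterates converge for $p\le4$. For every $p>4$ there is a box-constrained problem, of dimension depending on $p$, whose minimizers are all interior and on which the iterates do not converge. Both examples use the Euclidean prox-function.

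## 1 Introduction

Let $V=\mathbb R^n$ carry the Euclidean norm. Let $f:V\to\mathbb R$ be convex with an $L$-Lipschitz gradient, let $\psi$ be proper, convex and lower semicontinuous, and let $C\subseteq V$ be closed and convex. We study the problem
$$\min_{x\in C}\ h(x):=f(x)+\psi(x).\tag{1}$$
Its optimal value $h^*$ is assumed finite and its solution set $X^*$ nonempty. For $p\ge1$, growth of order $p$ is the following condition.

**(H$_p$)** There is $c>0$ such that $h(x)-h^*\ge c\,\mathrm{dist}(x,X^*)^p$ for all $x\in C$ with $h(x)-h^*$ sufficiently small.

The condition becomes weaker as $p$ increases, and it allows many minimizers.

### 1.1 Motivation & history

Ahookhosh [1] proposed four accelerated schemes for (1) based on estimation sequences. The first, ASGA-1, solves one auxiliary problem per iteration. In the present setting it is a form of accelerated dual averaging, as in Tseng [18] and Gasnikov & Nesterov [10], and it gives $h(x_k)-h^*=O(k^{-2})$.

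Proposition 20 of [1] states that the points $x_k$ themselves converge when $h$ is strictly convex and its minimizer is interior to $C$. Strict convexity makes the minimizer unique. We ask how far that proposition extends to problems with many minimizers.

For methods that take a proximal step from a recent point, convergence is now well understood. Chambolle & Dossal [8] proved it for a modification of FISTA [5]. Jang & Ryu [12] and Boţ et al. [7] proved it for the original method of Nesterov [13], with [7] also covering FISTA. Condat et al. [9] extended this to a three-sequence proximal scheme. None of these results needs a growth condition. In infinite dimension the convergence may be only weak [20], and Aujol et al. [3] use Hölderian growth to obtain strong convergence.

Negative results are known for other methods. Bolte & Pauwels [6] built a Legendre function for which mirror descent does not converge. Anagnostides et al. [2] showed that follow-the-regularized-leader with a Euclidean regularizer can fail even to approach stationary points of a constrained problem. For ASGA-1 on (1), every cluster point is a minimizer, and the question is whether there is only one.

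### 1.2 Contribution

We show that ASGA-1, unlike FISTA, needs an additional hypothesis, and we find exactly which orders of growth suffice.

**Table 1.** Point convergence of ASGA-1 ($\nu=1$, $\mu=0$) under (H$_p$), over all finite dimensions

| Problem class | Always converges | May fail to converge |
|---|---|---|
| Arbitrary $C$ and $\psi$ | $p\le2$ | every $p>2$ |
| Polyhedral $C$ and $\psi$ | $p\le4$ | every $p>4$ |
| $\psi\equiv0$ and $X^*\cap\operatorname{int}C\ne\emptyset$ | $p\le4$ | every $p>4$ |

Thus, for $\psi\equiv0$, strict convexity in [1, Proposition 20] can be replaced by quartic growth, but by no weaker power growth. The failures for $p>4$ occur with box constraints and with $\ell_1$ regularization, two cases for which [1] solves the auxiliary problem explicitly. We know of no earlier result identifying these thresholds.

Several ingredients have precedents. Comparing a Lyapunov function at two minimizers is the key step of [7, 12]. Proposition 1(ii) includes a constrained counterpart of the gradient summability estimate of Shi et al. [16]. Recovering a function from prescribed gradients is the interpolation approach of Taylor et al. [17], applied to infinite accelerated orbits by Yang et al. [19]. Our box example is related in spirit to the slowly damped trajectory of Ryu [15].

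Section 2 proves the convergence statements. Section 3 constructs the matching examples, and Section 4 contains final remarks.

### 1.3 Preliminaries & notation

A prox-function is a differentiable, 1-strongly convex function $\omega:V\to\mathbb R$ whose minimum value $0$ is attained at the starting point $x_0\in C$. The Euclidean prox-function is $\frac12\|x-x_0\|^2$. After dividing $h$ by $L$, we may take $L=1$. With smoothness level $\nu=1$ and strong convexity parameter $\mu=0$, the scheme of [1] is the following.

> **Algorithm ASGA-1.** Set $s_0=S_0=0$, $z_0=x_0$, $\phi_0=\omega$. For $k=0,1,\dots$:
>
> 1. Find $s_{k+1}>0$ with $s_{k+1}^2=S_k+s_{k+1}=:S_{k+1}$.
> 2. Set $y_k=(S_kx_k+s_{k+1}z_k)/S_{k+1}$ and $g_k=\nabla f(y_k)$.
> 3. Set $\phi_{k+1}=\phi_k+s_{k+1}(q_k+\psi)$, where $q_k(x)=f(y_k)+\langle g_k,x-y_k\rangle$.
> 4. Set $z_{k+1}=\operatorname{argmin}_C\phi_{k+1}$ and $x_{k+1}=(S_kx_k+s_{k+1}z_{k+1})/S_{k+1}$.

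We write $\phi_k^*=\phi_k(z_k)$ and $G_k=\sum_{l<k}s_{l+1}g_l$. For a sequence $a$, let $\Delta a_k=a_{k+1}-a_k$ and $\mathrm{Av}_k(a)=S_k^{-1}\sum_{l=1}^ks_la_l$. Since $\Delta s_k=s_{k+1}/(s_k+s_{k+1})\in[\frac12,1]$, we have $k/2\le s_k\le k$. The averaging steps give
$$x_k=\mathrm{Av}_k(z),\qquad x_{k+1}-y_k=\frac{\Delta z_k}{s_{k+1}},\qquad S_{k+2}\Delta y_k=s_{k+2}(z_{k+1}-y_k)+s_{k+1}\Delta z_k.\tag{2}$$

For $\psi\equiv0$ and the Euclidean prox-function, $z_k=\mathrm P_C(x_0-G_k)$, where $\mathrm P_C$ is the orthogonal projection. This differs in general from the recursion $z_{k+1}=\mathrm P_C(z_k-s_{k+1}g_k)$ stated in [1, Section 4.1], whose derivation omits the normal cone. We use the defining formula in Step 4 throughout.

We need three standard facts.

* The function $D(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$ satisfies $D(x,y)\ge\frac12\|\nabla f(x)-\nabla f(y)\|^2$ [14, Theorem 2.1.5].
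* For a finite convex $F$, the Moreau envelope $x\mapsto\min_{x'}\{F(x')+\frac12\|x-x'\|^2\}$ is convex with a 1-Lipschitz gradient. If $g\in\partial F(x')$, its gradient at $x'+g$ is $g$ [4].
* The distance from a point to the nonempty solution set of a system of linear equations and inequalities is at most a constant times the violation of the system. The constant depends only on the matrix (Hoffman [11]).

## 2 Convergence below the thresholds

In this section $\omega$ is any prox-function. Translate so that $0\in X^*$, choosing an interior minimizer if there is one. Moving an affine function from $f$ to $\psi$ does not change the iterates, and neither does adding a constant to $\psi$. We may therefore assume $f(0)=\psi(0)=0$ and $\nabla f(0)=0$.

Then $f\ge0$ on $V$, and optimality of $0$ gives $\psi\ge0$ on $C$. Hence $f$, $\nabla f$ and $\psi$ vanish on $X^*$. If $\psi\equiv0$ and $0\in\operatorname{int}C$, this normalization leaves $\psi\equiv0$.

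The first result retains terms that the usual complexity analysis discards.

**Proposition 1.** *Let $w_k=z_k-s_k\nabla f(x_k)$. Then*

*(i) $h(x_k)=O(S_k^{-1})$, the sequence $\{z_k\}$ is bounded, and $\{\phi_k(x)\}$ converges for every $x\in X^*$;*

*(ii) $\sum_{l\le k}s_{l+1}\|g_l\|=o(k)$, $\ \sum_{l\le k}\|\Delta w_l\|=o(k^{1/2})$, and $\mathrm{Av}_k(\|z-w\|)\to0$.*

*Proof.* Set
$$r_k=s_k(\nabla f(x_k)-g_k),\qquad r_k'=\Delta z_k-s_{k+1}(\nabla f(x_{k+1})-g_k).$$
Strong convexity of $\phi_k$ gives
$$\phi_{k+1}^*\ge\phi_k^*+\tfrac12\|\Delta z_k\|^2+s_{k+1}(q_k+\psi)(z_{k+1}).$$
Since $q_k$ is affine,
$$S_kf(x_k)+s_{k+1}q_k(z_{k+1})=S_{k+1}f(x_{k+1})+S_kD(x_k,y_k)-S_{k+1}D(x_{k+1},y_k).$$
The lower bound on $D$ gives $S_kD(x_k,y_k)\ge\frac12\|r_k\|^2$. Combined with (2) and the identity $D(x,y)+D(y,x)=\langle\nabla f(x)-\nabla f(y),x-y\rangle$, it also gives
$$\tfrac12\|\Delta z_k\|^2-S_{k+1}D(x_{k+1},y_k)\ge\tfrac12\|r_k'\|^2.$$
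We sum these relations and use convexity of $\psi$. For $x\in X^*$ and $k\ge1$ the result is
$$S_kh(x_k)+\frac12\sum_{l<k}\big(\|r_l\|^2+\|r_l'\|^2\big)\le\phi_k^*\le\phi_k(x)=\omega(x)-\sum_{l<k}s_{l+1}D(x,y_l).\tag{3}$$
Thus $\phi_k(x)$ is nonincreasing and nonnegative. Also $\frac12\|z_k-x\|^2\le\phi_k(x)-\phi_k^*\le\omega(x)$. This proves (i).

By (3) and $D(x,y_l)\ge\frac12\|g_l\|^2$, the sequences $r_l$, $r_l'$ and $s_{l+1}^{1/2}g_l$ are square summable. The norms of the first $k$ terms of a square summable sequence have sum $o(k^{1/2})$. Now (ii) follows from $s_l\le l$ and
$$\Delta w_l=r_l+r_l'-(\Delta s_l)g_l,\qquad z_l-w_l=r_l+s_lg_l.\qquad\square$$

Let $Q$ be the orthogonal projector onto $(\operatorname{span}X^*)^\perp$. Up to a constant, $\phi_k=\omega+\langle G_k,\cdot\rangle+S_k\psi$. By Proposition 1(i), $\phi_k(x)-\phi_k(0)$ converges for each $x\in X^*$. Hence $(I-Q)G_k$ has a limit $\bar G$. Define
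$$\chi(x)=\omega(x)+\langle\bar G,x\rangle,\qquad\bar x=\operatorname{argmin}_{X^*}\chi.$$
The next result reduces convergence to the choice of comparison points.

**Proposition 2.** *Let $\{z_k'\}_{k\ge1}\subseteq C$ be bounded, with $\psi(z_k')\le\psi(z_k)$. If*
$$\mathrm{Av}_k(\|z'-\bar x\|)\to0\quad\text{and}\quad\mathrm{Av}_k(\langle G,Q(z'-z)\rangle)\to0,$$
*then $x_k\to\bar x$.*

*Proof.* Strong convexity and boundedness give
$$\tfrac12\|z_k-z_k'\|^2\le\phi_k(z_k')-\phi_k(z_k)\le\chi(z_k')-\chi(z_k)+\langle G_k,Q(z_k'-z_k)\rangle+o(1).$$
The function $\chi$ is convex and Lipschitz on bounded sets. Averaging therefore yields
$$\tfrac12\mathrm{Av}_k(\|z-z'\|^2)\le\chi(\bar x)-\chi(x_k)+o(1).$$
All cluster points of the bounded sequence $\{x_k\}$ lie in $X^*$, so $\liminf\chi(x_k)\ge\chi(\bar x)$. It follows that $\|x_k-\bar x\|\le\mathrm{Av}_k(\|z-\bar x\|)\to0$. $\square$

**Theorem 3.** *For any prox-function, the sequence $\{x_k\}$ generated by ASGA-1 converges to a point of $X^*$ in each of the following cases:*

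*(i) (H$_p$) holds with $p\le2$;*

*(ii) (H$_p$) holds with $p\le4$, and $C$ and $\psi$ are polyhedral;*

*(iii) (H$_p$) holds with $p\le4$, $\psi\equiv0$, and $X^*\cap\operatorname{int}C\neq\emptyset$.*

*Proof.* By (2), (H$_p$) and Proposition 1(i),
$$\Big\|\sum_{l=1}^ks_lQz_l\Big\|=S_k\|Qx_k\|\le S_k\,\mathrm{dist}(x_k,X^*)=O(k^{2-2/p}).$$
For any sequence $\{v_l\}$, summation by parts then gives
$$|\mathrm{Av}_k(\langle v,Qz\rangle)|\le O(k^{-2/p})\Big(\|v_0\|+\sum_{l<k}\|\Delta v_l\|\Big).\tag{4}$$

(i) Take $v=G$. By Proposition 1(ii), the right side of (4) is $O(k^{-1})\,o(k)$. Proposition 2 applies with $z_k'=\bar x$.

(ii), (iii) Take $v=w$. The right side of (4) is $O(k^{-1/2})\,o(k^{1/2})$. Since $\mathrm{Av}_k(\|z-w\|)\to0$ and $\{z_k\}$ is bounded, we obtain $\mathrm{Av}_k(\|Qz\|^2)\to0$. By Proposition 2, it remains to find points with
$$z_k'\in C,\qquad\psi(z_k')\le\psi(z_k),\qquad Qz_k'=Qz_k,\qquad\|z_k'-\bar x\|=O(\|Qz_k\|).$$

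In case (ii), the first three conditions form a linear system with a fixed matrix. It is solved by $z_k$, and $\bar x$ can violate only the equation $Qz'_k=Qz_k$. Hoffman's bound supplies $z_k'$.

In case (iii), let $C$ contain the closed ball of radius $R>0$ about $0$. If $\|Qz_k\|\le R$, take $z_k'=(1-\|Qz_k\|/R)\bar x+Qz_k$. Otherwise take $z_k'=z_k$. $\square$

## 3 Nonconvergence above the thresholds

From now on $\omega$ is the Euclidean prox-function. We prescribe a run of the method and then construct an objective that produces it.

Let $K\subseteq\mathbb R^N$ be closed and convex, and let $\{u_k\}_{k\ge0}$ be a sequence with $u_0\in K$. Put
$$x_0=u_0,\qquad z_k=\mathrm P_K(u_k),\qquad g_k=-\Delta u_k/s_{k+1},$$
and define $x_k,y_k$ by the averaging formulas of ASGA-1. Then (2) holds. Finally, set
$$\hat y_k=y_k-g_k,\qquad c_k=-\sum_{l\ge k}\langle\Delta g_l,\hat y_l\rangle,\qquad\ell_k(x)=\langle g_k,x\rangle-c_k.$$
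The following result shows that only the tail of the run has to be checked. One extra variable takes care of the initial iterations.

**Proposition 4.** *Let $p\ge2$, and let $\Sigma\subseteq K$ be nonempty, compact and convex. Assume:*

*(R1) $\{z_k\}$ and $\{g_k\}$ are bounded and the series defining $c_k$ converges. For large $k$, we have $c_k\ge0$ and $g_k\perp\Sigma$.*

*(R2) $\liminf S_k\ell_k(\hat y_k)>0$ and $\mathrm{dist}(\hat y_k,\Sigma)=O(S_k^{-1/p})$.*

*(R3) $\ell_m(\hat y_k)\le\ell_k(\hat y_k)$ whenever $k$ and $m$ are both sufficiently large.*

*Then there is a convex $f:\mathbb R^{N+1}\to\mathbb R$ with a 1-Lipschitz gradient that has the minimizer set $\Sigma_0=\Sigma\times\{0\}$ and satisfies (H$_p$) on $\mathbb R^{N+1}$. For $C=K\times\mathbb R$, $\psi\equiv0$ and a suitable starting point, ASGA-1 has iterates $(x_k,o(1))$ and auxiliary minimizers $(z_k,o(1))$.*

*Proof.* Choose $k_0\ge2$ such that (R1), (R3) and $\ell_k(\hat y_k)>0$ hold for all indices at least $k_0$.

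Apply the same recipe on $\mathbb R$ to $u_k^0=z_k^0=\max\{k_0-k,0\}$. It gives $g_k^0=1/s_{k+1}$ for $k<k_0$ and $g_k^0=0$ afterwards. By (2), $t_k:=y_k^0-g_k^0=x_{k+1}^0$. These numbers are positive, strictly decreasing and $O(S_k^{-1})$.

Let $\varphi$ be the convex function that vanishes on $(-\infty,t_{k_0}]$ and whose derivative interpolates the values $\varphi'(t_k)=g_k^0$ linearly, staying constant beyond $t_0$. It is strictly convex on $[t_{k_0},t_0]$. Its tangent $\ell_k^0$ at $t_k$ is increasing for $k<k_0$ and identically zero for $k\ge k_0$. Hence there is $\delta>0$ with
$$\ell_k^0(t_k)-\ell_m^0(t_k)\ge\delta\qquad(k\ne m,\ \min\{k,m\}<k_0).$$
In particular, $\ell_k^0(t_k)\ge\delta$ and $\ell_k^0(0)\le-\delta$ for $k<k_0$.

For $M>0$ put
$$\Lambda_k(x,t)=\ell_k(x)+M^2\ell_k^0(t/M),\qquad Y_k=(\hat y_k,Mt_k).$$
The functions $\ell_m$ are uniformly bounded on $\Sigma$ and on the points $\hat y_k$. For large $M$ we therefore have, for all $k,m\ge0$,
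$$\Lambda_m(Y_k)\le\Lambda_k(Y_k),\qquad\Lambda_k(Y_k)>0,\qquad\Lambda_k\le0\ \text{on }\Sigma_0.$$
By (R2), there is $c>0$ with $c\,\mathrm{dist}(Y_k,\Sigma_0)^p\le\Lambda_k(Y_k)$ for all $k$. The finite convex function
$$F=\max\big\{\sup\nolimits_k\Lambda_k,\ c\,\mathrm{dist}(\cdot,\Sigma_0)^p\big\}$$
vanishes on $\Sigma_0$, and $(g_k,Mg_k^0)\in\partial F(Y_k)$.

Let $f$ be the Moreau envelope of $F$. Then $\nabla f(y_k,My_k^0)=(g_k,Mg_k^0)$. By induction, ASGA-1 started at $(u_0,Mk_0)$ reproduces the prescribed run. Finally, $f$ vanishes on $\Sigma_0$, and at distance $r$ from $\Sigma_0$ it is at least $\min\{c(r/2)^p,r^2/8\}$. This gives (H$_p$). $\square$

The choice of $c_k$ gives $\ell_{l+1}(x)-\ell_l(x)=\langle\Delta g_l,x-\hat y_l\rangle$. Telescoping twice shows that the inequality in (R3) holds for a pair $k,m$ if
$$\langle\Delta g_l,\Delta\hat y_{l'}\rangle\ge0\quad\text{for all }l,l'\text{ between }k\text{ and }m.\tag{5}$$

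We write $u[t_0,\dots,t_q]$ for a divided difference. It equals $1/q!$ times an average of $u^{(q)}$ over $[t_0,t_q]$. The imaginary unit is $\mathrm i$.

### 3.1 Power cone constraints

For $0<\lambda<1$, the power cone is
$$K_\lambda=\{(\xi_1,\xi_2,\xi_3):\ \xi_1,\xi_3\ge0,\ |\xi_2|\le\xi_1^\lambda\xi_3^{1-\lambda}\}.$$
In the next example the accumulated gradients grow almost like $S_k^{1/2}$, the limit allowed by Proposition 1(ii). Projecting them onto a curved boundary moves the iterates along the solution set.

**Theorem 5.** *For every $p>2$ there are $\lambda\in(0,1)$ and a problem (1) in $\mathbb R^{10}$, with $L=1$, $\psi\equiv0$ and $C=K_\lambda^3\times\mathbb R$, such that $X^*$ is compact and (H$_p$) holds. For a suitable starting point and the Euclidean prox-function, the cluster points of ASGA-1 form a circle of positive radius.*

*Proof.* **Step 1: the run.** Choose $\max\{1/p,1/4\}<\beta<\alpha<1/2$. Put
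$$\lambda=\frac\beta\alpha,\qquad\kappa_\alpha=\frac{\beta}{\alpha-\beta},\qquad\kappa_\beta=-\frac{\alpha}{\alpha-\beta},$$
$$r(S)=(S^{-\alpha},S^{-\beta},1),\qquad n(S)=(-\kappa_\alpha S^\alpha,-\kappa_\beta S^\beta,-1).$$
Then $r(S)\in K_\lambda$ and $\langle n(S),r(S)\rangle=0$. The weighted arithmetic-geometric mean inequality gives $\langle n(S),\cdot\rangle\le0$ on $K_\lambda$. Thus $\mathrm P_{K_\lambda}(\rho(r+n))=\rho r$ for $\rho\ge0$.

Let $\delta,\varepsilon>0$ be small numbers to be chosen. For $j=0,1,2$ define
$$\rho_j(S)=1+S^{-\delta}+\varepsilon\cos(\ln S+2\pi j/3)=\sum_\sigma a_{j\sigma}S^\sigma.$$
Here $\sigma\in\{0,-\delta,\mathrm i,-\mathrm i\}$, $a_{j,0}=a_{j,-\delta}=1$ and $a_{j,\pm\mathrm i}=\frac\varepsilon2e^{\pm2\pi\mathrm ij/3}$.

Let $u(S)$ have the three blocks $\rho_j(S)(r(S)+n(S))$. Take $K=K_\lambda^3$, $u_0=0$ and $u_k=u(S_k)$ for $k\ge1$. Then $z_k$ has the blocks $\rho_j(S_k)r(S_k)$. The third coordinate of each block of $u_k$ vanishes, so $g_k$ is orthogonal to
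$$\Sigma=(\{0\}\times\{0\}\times[0,2])^3.$$

Index the other six coordinates by $(j,\gamma)$ with $\gamma\in\{\alpha,\beta\}$, and define
$$g^{j\gamma}(S)=\kappa_\gamma\sum_\sigma a_{j\sigma}(\gamma+\sigma)S^{\gamma+\sigma-1},\qquad y^{j\gamma}(S)=\sum_\sigma\frac{a_{j\sigma}S^{\sigma-\gamma}}{1+\sigma-\gamma}.$$
With $\vartheta=1-2\alpha\in(0,\frac12)$ and $S=S_k$, coordinate $(j,\gamma)$ satisfies
$$\begin{aligned}g_k&=g(S)+O(S^{\gamma-1-\vartheta}),&\Delta g_k/s_k&=g'(S)+O(S^{\gamma-2-\vartheta}),\\ \hat y_k&=y(S)+O(S^{-\gamma-\vartheta}),&\Delta\hat y_k/s_k&=y'(S)+O(S^{-\gamma-1-\vartheta}).\end{aligned}\tag{6}$$

For the first line, use $g_k=-u[S_k,S_{k+1}]$ and $\Delta g_k=-(s_{k+1}+s_{k+2})u[S_k,S_{k+1},S_{k+2}]$. Both the discretization and the term $\rho_jr$ contribute relative errors $O(S^{-1/2})$.

For the second line, note that $(Sy^{j\gamma})'=\rho_jS^{-\gamma}$. The Riemann sum $S_kx_k$ therefore differs from $Sy(S)$ by $O(\sum_{l=1}^kS_l^{-\gamma})=O(S^{1/2-\gamma})$. By (2), this gives the stated estimates for $y_k$ and $\Delta y_k$. Subtracting $g_k$ or $\Delta g_k$ adds a relative error $O(S^{2\gamma-1})$.

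**Step 2: the numbers $c_k$.** Define
$$\Psi(R)=\frac{\alpha\beta}{\alpha-\beta}\Big(\frac{R^{1-\alpha}}{1-\alpha}-\frac{R^{1-\beta}}{1-\beta}\Big),\qquad H(\sigma,\tau)=\sum_\gamma\kappa_\gamma\frac{(\gamma+\sigma)(\gamma+\sigma-1)}{1+\tau-\gamma}.$$
The function $\Psi$ vanishes at $0$, increases strictly on $[0,1]$ and decreases strictly afterwards. We have
$$\langle g'(S),y(S)\rangle=\sum_{\sigma,\tau}\Big(\sum_ja_{j\sigma}a_{j\tau}\Big)H(\sigma,\tau)S^{\sigma+\tau-2}.$$
The sum over $j$ vanishes unless $\sigma$ and $\tau$ are both real or $\{\sigma,\tau\}=\{\mathrm i,-\mathrm i\}$. Direct calculation gives $H(\sigma,-\sigma)=\sigma$, so the terms of order $S^{-2}$ cancel.

Moreover, $\partial_\tau H(0,0)=\Psi(1)>0$, and hence $\partial_\sigma H(0,0)=1+\Psi(1)>0$. We can thus fix $\delta\in(0,\vartheta)$ with
$$b:=-3\big(H(-\delta,0)+H(0,-\delta)\big)>0.$$
By (6), $\langle\Delta g_k,\hat y_k\rangle=-(b+o(1))s_kS_k^{-2-\delta}$. Consequently $0<c_k=O(S_k^{-1-\delta})$ for large $k$, and (R1) holds.

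**Step 3: condition (R3).** Let $R=S_k/S_m$. For large $k$ and $m$, isolating the terms with $\sigma=0$ in (6) gives
$$S_k\langle g_m,\hat y_k\rangle=3\Psi(R)+O(\varepsilon)(1+R^{1-\beta}),\tag{7}$$
$$\frac{S_k^3}{s_ks_m}\langle\Delta g_m,\Delta\hat y_k\rangle=3\sum_\gamma\kappa_\gamma\gamma^2R^{2-\gamma}+O(\varepsilon)\qquad(\tfrac12\le R\le2).$$
The constants in $O(\varepsilon)$ depend only on $\alpha$ and $\beta$. The last sum equals $\alpha\beta$ at $R=1$. Fix $R_0\in(1,2)$ so that it exceeds $\alpha\beta/2$ on $[R_0^{-1},R_0]$. For small $\varepsilon$, (5) then settles the pairs with $R$ in this interval.

Outside the interval, $\Psi(1)-\Psi(R)\ge b'(1+R^{1-\beta})$ for some $b'>0$ independent of $\varepsilon$. From (7) and $c_m>0$ we get
$$S_k(\ell_k-\ell_m)(\hat y_k)\ge(3b'-O(\varepsilon))(1+R^{1-\beta})-S_kc_k.$$
This is positive for small $\varepsilon$ and large $k$, which proves (R3).

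**Step 4: the cluster points.** The third coordinate of block $j$ of $x_k$, and also of $\hat y_k$, equals
$$1+\frac{\varepsilon}{\sqrt2}\cos\Big(\ln S_k+\frac{2\pi j}3-\frac\pi4\Big)+o(1).\tag{8}$$
By (6) and (8), $\mathrm{dist}(\hat y_k,\Sigma)=O(S_k^{-\beta})$. Together with (7) at $m=k$, this proves (R2) for small $\varepsilon$. Proposition 4 now applies. Since $\ln S_k\to\infty$ with increments tending to zero, (8) shows that the cluster points form a circle. $\square$

### 3.2 Box constraints and $\ell_1$ regularization

On a box, we make $z_k$ oscillate rapidly with an amplitude that does not decay. The oscillation passes from one group of coordinates to the next, and the projection shifts its mean by an amount that depends on the group. To satisfy (R3), the oscillation must never return too close to an earlier position. The following standard Diophantine estimate ensures this.

**Proposition 6.** *For every $\kappa>0$ there are an integer $d$, numbers $\lambda_1=1$ and $\lambda_2,\dots,\lambda_d\in[1,2]$, and $c>0$ such that*
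$$\varrho(t):=\frac1d\sum_{r=1}^d(1-\cos\lambda_rt)\ge c\min\{t^2,t^{-\kappa}\}\qquad(t>0).$$

*Proof.* Write $|x|_{\mathbb Z}=\mathrm{dist}(x,\mathbb Z)$ and take $d\ge1+4/\kappa$. For an integer $q\ge1$, the points of $[1,2]^{d-1}$ with $\max_{r\ge2}|q\lambda_r|_{\mathbb Z}<\frac14q^{-\kappa/2}$ have measure at most $\frac12q^{-2}$. These measures sum to less than $1$, so we can choose a point outside all these sets.

Let $t=2\pi x$, and recall that $1-\cos2\pi x\ge8|x|_{\mathbb Z}^2$. If $x\le\frac12$, the term $r=1$ suffices. Otherwise a nearest integer $q$ to $x$ satisfies $1\le q\le t$ and $|q\lambda_r|_{\mathbb Z}\le|x\lambda_r|_{\mathbb Z}+2|x|_{\mathbb Z}$. Hence $\max_{r\ge1}|x\lambda_r|_{\mathbb Z}\ge t^{-\kappa/2}/12$. $\square$

**Theorem 7.** *For every $p>4$ there are a dimension $n$ and a problem (1), with $L=1$, $\psi\equiv0$ and $C$ a bounded box in $\mathbb R^n$, such that $X^*$ is a segment contained in $\operatorname{int}C$ and (H$_p$) holds. For a suitable starting point and the Euclidean prox-function, the iterates of ASGA-1 do not converge.*

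*Proof.* **Step 1: a curve.** Put $\eta=\min\{1/200,(p-4)/(16p)\}$ and apply Proposition 6 with $\kappa=\eta/4$. Regard $W=\mathbb C^{17d}$ as a real Euclidean space. Denote its standard complex basis by $\mathbf e_{jr}$, where $1\le r\le d$ and $j$ is read modulo $17$.

Choose a smooth $a:\mathbb R\to[0,1]$, supported in $(-1,1)$, with $\sum_{j\in\mathbb Z}a(t-j)^2=1$. Let $\tau(S)=\ln\ln S/\ln(1+\eta)$, and define $T_j$ by $\tau(T_j)=j$. For $j\ge1$ set
$$\theta_j=T_j^{-3/4-3\eta},\qquad\theta_{jr}=\lambda_r\theta_j,\qquad a_j(S)=a(\tau(S)-j),$$
$$v(S)=1+S^{-\eta},\qquad A_j=d^{-1/2}va_j,\qquad\Gamma(S)=\sum_{j\ge1}\sum_{r=1}^d\frac{A_j(S)}{\theta_{jr}}e^{\mathrm i\theta_{jr}S}\,\mathbf e_{jr}.$$
The curve vanishes on $(1,e]$, and we extend it by zero to $[0,1]$.

Call $j$ *active* at $S$ if $|\tau(S)-j|<1$. At most two consecutive indices are active. With $\Theta=S^{-3/4-2\eta}$, they satisfy
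$$S^{-4\eta}\Theta\le\theta_j\le\Theta.\tag{9}$$
For large $S$ we have $\sum_{j,r}A_j^2=v^2$ and $A_j^{(q)}=O(S^{-q})$. A derivative falling on $A_j$ instead of the exponential therefore gains a factor $1/(S\theta_j)=O(S^{-1/8})$. This gives
$$\|\Gamma\|=O(S^{3/4+4\eta}),\qquad\|\Gamma^{(q)}\|=O(\Theta^{q-1})\quad(1\le q\le4),\tag{10}$$
$$-\Gamma''=\sum_{j,r}\theta_{jr}A_je^{\mathrm i\theta_{jr}S}\mathbf e_{jr}+O(S^{-1}),\qquad-\langle\Gamma''',\Gamma'\rangle\ge\Theta^2\big(S^{-4\eta}-O(S^{-1/8})\big).\tag{11}$$
Using $\sum_{j,r}A_jA_j'=vv'$, we also obtain
$$-\langle\Gamma''',\Gamma\rangle=\sum_{j,r}\Big(3A_jA_j'-\frac{A_jA_j'''}{\theta_{jr}^2}\Big)=-3\eta S^{-1-\eta}+O(S^{-1-2\eta}).\tag{12}$$

**Step 2: the run.** Let $b=\sum_{j=1}^{17}b_j\mathbf e_{j1}$ be a unit vector whose coefficients are positive and not all equal. The index of $b_j$ is also read modulo $17$. Put
$$K=\{(x,\zeta)\in W\times\mathbb R:|\langle b,x\rangle|\le\zeta\},\qquad Bx=x+(\sqrt2-1)\langle b,x\rangle b.$$
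Set $\tilde z_0=0$, $\tilde z_k=\Gamma[S_{k-1},S_k]$ and $u_k=(B\tilde z_k,0)$. Since $\mathrm P_K(x,0)=(x-\frac12\langle b,x\rangle b,\frac12|\langle b,x\rangle|)$, we get
$$z_k=\big(B^{-1}\tilde z_k,\ |\langle b,\tilde z_k\rangle|/\sqrt2\big).\tag{13}$$
It follows that $g_k=(B\tilde g_k,0)$ and that the $W$-component of $\hat y_k$ is $B^{-1}\tilde y_k$, where
$$\tilde g_k=-\pi_k\,\Gamma[S_{k-1},S_k,S_{k+1}],\qquad\tilde y_k=\frac{\Gamma(S_k)+s_{k+1}\tilde z_k}{S_{k+1}}-B^2\tilde g_k,$$
and $\pi_k=1+s_k/s_{k+1}=1+(1-1/s_{k+1})^{1/2}$. Since $B$ is symmetric, $\langle g_m,\hat y_k\rangle=\langle\tilde g_m,\tilde y_k\rangle$.

We have $\pi_k=2+O(k^{-1})$ and $\Delta\pi_k=O(k^{-2})$. From (2), (10) and the averaging property of divided differences, we obtain at $S=S_k$
$$\begin{aligned}\tilde g_k&=-\Gamma''(S)+O(S^{1/2}\Theta^2),&\Delta\tilde g_k/s_k&=-\Gamma'''(S)+O(S^{1/2}\Theta^3),\\ S\tilde y_k&=\Gamma(S)+O(S^{1/2}),&S\Delta\tilde y_k/s_k&=\Gamma'(S)+O(S^{-1/8}).\end{aligned}\tag{14}$$

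**Step 3: the numbers $c_k$.** By (10),
$$S^{1/2}\Theta^3\|\Gamma\|+S^{1/2}\Theta^2=O(S^{-1-2\eta}).$$
This is the estimate that needs the exponent $3/4$, and hence $p>4$. Together with (12) and (14), it yields
$$\Delta c_k=\langle\Delta g_k,\hat y_k\rangle=-(3\eta+o(1))s_kS_k^{-2-\eta}.\tag{15}$$
Thus the series converges, and for large $k$ the number $c_k$ lies between two positive multiples of $S_k^{-1-\eta}$.

**Step 4: condition (R3).** Write $S=S_k$ and $T=S_m$, both large. Suppose first that $|\tau(S)-\tau(T)|\le15$. Then $S^{1-15\eta}\le T\le S^{1.1}$, and indices active at $S$ and at $T$ differ by less than $17$. Different indices therefore use orthogonal coordinates. By (10), (11) and (14),
$$S\langle g_m,\hat y_k\rangle=v(S)v(T)\Pi+O(S^{-1/8}),\qquad\Pi=\sum_ja_j(S)a_j(T)\big(1-\varrho(\theta_j|S-T|)\big).$$
Here we used $S^{3/4+4\eta}/T+S^{1/2}T^{-3/4}=O(S^{-1/8})$. In particular, $S_k\ell_k(\hat y_k)\to1$.

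Since $\sum_ja_j(S)a_j(T)\le1$, the number $1-\Pi$ is a convex combination of $1$ and the values $\varrho(\theta_j|S-T|)$ with $j$ active at $S$. Moreover,
$$S(\ell_k-\ell_m)(\hat y_k)\ge(1-\Pi)-2|v(S)-v(T)|-S(c_k-c_m)-O(S^{-1/8}).\tag{16}$$
We distinguish three ranges.

*(a) $|S-T|\le S^{3/4-3\eta}$.* For $l,l'$ between $k$ and $m$, (10) gives $\Gamma'(S_{l'})-\Gamma'(S_l)=O(S^{-5\eta})$. By (11) and (14),
$$\frac{S_{l'}}{s_ls_{l'}}\langle\Delta g_l,\Delta\hat y_{l'}\rangle\ge\Theta^2\big(\tfrac12S^{-4\eta}-O(S^{-5\eta})\big)>0.$$
Thus (5) applies.

*(b) $S^{3/4-3\eta}<|S-T|\le S^{7/8}$.* By (9), $S^{-7\eta}\le\theta_j|S-T|\le S$. Proposition 6 gives $1-\Pi\ge cS^{-14\eta}$. By (15) and $v'=O(S^{-1})$, the other terms in (16) are $O(S^{-1/8})$. Since $14\eta<1/8$, the right side of (16) is positive.

*(c) $|S-T|>S^{7/8}$.* Now $1\le\theta_j|S-T|\le S$, so $1-\Pi\ge cS^{-\eta/4}$. Since $c_m>0$, the other terms in (16) are at least $-O(S^{-\eta/2})$. The right side is again positive.

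It remains to consider $|\tau(S)-\tau(T)|>15$. By (10) and (14),
$$|\langle g_m,\hat y_k\rangle|=O\big(T^{-3/4-2\eta}S^{-1/4+4\eta}\big).$$
If $T>S^{1+15\eta}$, this is $o(S^{-1})$. Otherwise $S>T^{1+15\eta}$, and it is $o(T^{-1-\eta})=o(c_m)$ because $15(\frac14-4\eta)>3$. In both cases $\ell_m(\hat y_k)\le1/(2S)<\ell_k(\hat y_k)$. This proves (R3).

**Step 5: the last coordinate.** Let $\zeta_k$ be the last coordinate of $x_k$. For $\sigma\in[S_{l-1},S_l]$,
$$\langle b,\tilde z_l\rangle=-d^{-1/2}\sum_jb_ja_j(\sigma)\sin(\theta_j\sigma)+o(1).$$
For each fixed $\varepsilon>0$, $a_j(\sigma)-a_j(S)\to0$ uniformly in $j$ and $\sigma\in[\varepsilon S,S]$. Hence (13) gives, with $S=S_k$,
$$\sqrt{2d}\,\zeta_k=\frac1S\int_0^S\Big|\sum_jb_ja_j(S)\sin(\theta_j\sigma)\Big|\,d\sigma+o(1).\tag{17}$$
If $k$ is the first index with $S_k\ge T_j$, the right side is $2b_j/\pi+o(1)$ as $j\to\infty$. The sequence $b_j$ is periodic and not constant, so $\zeta_k$ does not converge.

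For arbitrary large $k$, choose $j$ with $a_j(S)^2\ge\frac12$. The integrand in (17) is at least the inner sum multiplied by $\sin(\theta_j\sigma)$. The cross term averages to $o(1)$, because the active frequencies and their difference are much larger than $1/S$. Thus $\sqrt{2d}\,\zeta_k\ge b_j/(2\sqrt2)-o(1)$.

The last coordinate of $\hat y_k$ is $\zeta_k+o(1)$. It therefore lies eventually in an interval $[\zeta_-,\zeta_+]$ with $\zeta_->0$. Put
$$\Sigma=\{0\}\times[\zeta_-,\zeta_+]\subseteq\operatorname{int}K.$$
Then $g_k\perp\Sigma$ and $\mathrm{dist}(\hat y_k,\Sigma)=O(S_k^{-1/4+4\eta})=O(S_k^{-1/p})$. Conditions (R1) and (R2) follow, and Proposition 4 applies in dimension $n=34d+2$.

Finally, the two constraints defining $K$ have the orthogonal normals $(\pm b,1)$. In suitable orthonormal coordinates, $K\times\mathbb R=\mathbb R_+^2\times\mathbb R^{n-2}$. For large $R$, the box $C=[0,R]^2\times[-R,R]^{n-2}$ contains all auxiliary minimizers and has $\Sigma_0$ in its interior. Restricting the problem to this box does not change the run. $\square$

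The same example can be written without constraints.

**Corollary 8.** *For every $p>4$ there are $n$, $\lambda>0$ and a problem (1) with $C=\mathbb R^n$ and $\psi=\lambda\|\cdot\|_1$ that satisfies (H$_p$), and on which ASGA-1 with the Euclidean prox-function does not converge from a suitable starting point.*

*Proof.* Take $f$ and the run from Theorem 7. Translate the last $n-2$ coordinates so that the box lies in $\mathbb R_+^n$. The vectors $u_k=x_0-G_k$ are bounded by construction, and $z_k=\max\{u_k,0\}$ componentwise.

Choose $\lambda>\sup_k\|u_k\|_\infty$, replace $f$ by $f-\lambda\langle\mathbf 1,\cdot\rangle$, and put $\psi=\lambda\|\cdot\|_1$. For $k\ge1$, the auxiliary problem minimizes
$$\tfrac12\|x-u_k\|^2+2\lambda S_k\|\min\{x,0\}\|_1.$$
Its solution is again $\max\{u_k,0\}$, so the run is unchanged. The new objective is at least $f$ and equals $f$ on $\mathbb R_+^n$. It therefore has the same solution set and satisfies (H$_p$). $\square$

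## 4 Final remarks

For ASGA-1 with $\nu=1$ and $\mu=0$, quadratic growth is the weakest power growth that guarantees point convergence on all convex domains. Quartic growth plays the same role for polyhedral data, and for smooth problems with an interior minimizer. The two exponents come from the two variation bounds in Proposition 1(ii), and Theorems 5 and 7 show that neither exponent can be increased. The function value bounds of [1] are not affected.

We have not tried to minimize the dimensions of the examples, and that of Theorem 7 is large and grows as $p\downarrow4$. Each example concerns one starting point. The case $\nu<1$ and the double-subproblem and backtracking schemes of [1] are not treated here.
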